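# Stitching Without Memory: A Short Proof that the Successor Distance is a Quasimetric

Claude

*Autonomous unpublished manuscript*

## Abstract

The successor distance of Myers et al. (2024) measures how hard it is to move between states of a controlled Markov process, and it is a quasimetric even under stochastic dynamics. The existing proof passes through hitting times, builds a policy with memory, and then removes the memory by invoking the existence of optimal stationary policies. We give a proof that needs none of these steps. We merge two stationary policies into a third by comparing two numbers at each state, and we check the result with a one-step inequality. The argument starts from the definition of the distance, uses no outside theorem, and covers all finite or countable processes.

## 1 Introduction

Shortest paths obey the triangle inequality for a familiar reason: two paths laid end to end form a path. Goal-conditioned reinforcement learning would like to reason in the same way about policies. If one policy travels from $s$ to a waypoint $w$, and another travels from $w$ to a goal $g$, then $g$ should be easy to reach from $s$. Myers et al. (2024) made this precise for stochastic dynamics. Their main theorem says that a log-ratio of discounted occupancies, optimized over stationary policies, is a quasimetric.

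The obstacle is that two stationary policies run in sequence need not form a stationary policy, because the agent must remember whether it has visited $w$. The original proof therefore has three ingredients:

1. a first-passage decomposition, which expresses the occupancy ratio through a hitting time;
2. a second decomposition, at the random time when $w$ is reached, which bounds the value of the policy with memory;
3. the theorem that some stationary policy does as well as every policy with memory (see Puterman, 1994, Chapter 6).

Our contribution is a proof of the same theorem with all three ingredients removed. We let the current state decide which policy acts, so the merged policy is stationary from the outset. To evaluate it, we only need to know that an average cannot exceed a supremum. The whole proof (Appendices A and B) takes less than a page.

## 2 Related Work

Our argument applies a standard idea from policy improvement to a question about temporal distances.

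### 2.1 Triangle inequalities by concatenation

For a Markov chain, the successor distance is a discounted form of the Green metric (Blachère & Brofferio, 2007). Jiang et al. (2025) treat this fixed-policy case using hitting times. With control, the usual technique is to concatenate policies at the waypoint (Liu et al., 2023; Myers et al., 2024). Stojanovic & Proutiere (2026) study the successor measure of such a concatenation.

The most direct earlier argument we know of is that of Bao et al. (2026, Appendix D.2). They define values as $\mathbb E[\gamma^{T_g}]$, where $T_g$ is the hitting time of $g$, and concatenate policies to get a multiplicative triangle inequality. An argument of this kind supplies ingredient 2. To reach a statement about occupancy ratios of stationary policies, it still needs ingredients 1 and 3. Our proof works with those ratios and policies throughout.

### 2.2 Policy switching and maximum principles

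Following whichever policy has the larger value at the current state is the *policy switching* rule of Chang et al. (2004). Generalized policy improvement (Barreto et al., 2017) is a close relative. Our analysis also borrows two classical ideas from potential theory: a maximum of subharmonic functions is subharmonic, and such functions obey a maximum principle (see Doyle & Snell, 1984, for the discrete maximum principle). We claim none of these ideas, and we prove the instances we use.

Policy switching ordinarily compares policies on a single task. The step we add is to compare policies with *different* goals, after scaling their values to tie at the waypoint. We have not seen the theorem proved this way.

## 3 Stationary stitching for goal-reaching

This section recalls the successor distance, describes our rule for merging policies, and states the results.

### 3.1 Preliminaries

Fix finite or countable sets of states $\mathcal S$ and actions $\mathcal A$, dynamics $P(y\mid x,a)$, and a discount $\gamma\in(0,1)$. Let $\Pi$ be the set of stationary policies $\pi(a\mid x)$. Each policy has a transition matrix, which acts on bounded functions:

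$$
P_\pi(x,y)=\sum_a\pi(a\mid x)P(y\mid x,a),\qquad (P_\pi f)(x)=\sum_yP_\pi(x,y)f(y).
$$

Thus $(P_\pi f)(x)$ is an average of values of $f$, and it depends on $\pi$ only through $\pi(\cdot\mid x)$. The discounted occupancy of $g$ from $s$ is

$$
p^\pi_\gamma(g\mid s)=(1-\gamma)\sum_{k=0}^\infty\gamma^kP_\pi^k(s,g).\tag{1}
$$

**Definition 1.** A function $d:\mathcal S\times\mathcal S\to\mathbb R\cup\{+\infty\}$ is a *quasimetric* if the following hold for all $s,w,g$.

- **Positivity:** $d(s,g)\ge0$.
- **Identity:** $d(s,g)=0$ if and only if $s=g$.
- **Triangle inequality:** $d(s,g)\le d(s,w)+d(w,g)$.

**Definition 2** (Myers et al., 2024). The *successor distance* is

$$
d_{\rm SD}(s,g)=\inf_{\pi\in\Pi}\log\frac{p^\pi_\gamma(g\mid g)}{p^\pi_\gamma(g\mid s)}.
$$

The original definition uses a minimum. We write an infimum because we never need it to be attained. As in the original, the distance can be infinite. This happens exactly when no policy reaches $g$ from $s$ with positive probability.

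### 3.2 Our Switching Rule

It is convenient to remove the logarithm. Write

$$
F^\pi_g(x)=\frac{p^\pi_\gamma(g\mid x)}{p^\pi_\gamma(g\mid g)},\qquad\text{so that}\qquad d_{\rm SD}(s,g)=-\log\,\sup_{\pi\in\Pi}F^\pi_g(s).\tag{2}
$$

Take any two policies $\alpha,\beta\in\Pi$, thinking of $\alpha$ as heading for $w$ and $\beta$ as heading for $g$. A first attempt at combining them is to run $\alpha$ until $w$ and $\beta$ afterwards. This can prescribe two different actions at one state, as the example in Appendix D shows. Instead, we give each state two scores,

$$
u(x)=F^\alpha_w(x)\,F^\beta_g(w),\qquad v(x)=F^\beta_g(x),\tag{3}
$$

and follow the policy with the higher score:

$$
\sigma(\cdot\mid x)=\begin{cases}\alpha(\cdot\mid x)&\text{if }u(x)>v(x),\\ \beta(\cdot\mid x)&\text{otherwise.}\end{cases}\tag{4}
$$

**Interpretation.** The score $u$ rates the route through the waypoint, and $v$ rates following $\beta$ immediately. The scores tie at $w$, and ties go to $\beta$. So $\alpha$ hands over control at its own goal without the agent having to remember anything.

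### 3.3 Theoretical results

Our only lemma says that the merged policy does at least as well as the route through the waypoint.

**Lemma 1.** *For all $s,w,g\in\mathcal S$ and $\alpha,\beta\in\Pi$, the stationary policy $\sigma$ in (4) satisfies*

$$
F^\sigma_g(s)\ \ge\ F^\alpha_w(s)\,F^\beta_g(w).
$$

We prove this in Appendix A. Optimizing over $\alpha$ and $\beta$ then gives the main theorem of Myers et al. (2024).

> **Theorem 2.** *The successor distance $d_{\rm SD}$ is a quasimetric on $\mathcal S$.*

Appendix B checks the three axioms. The two corollaries in the original paper follow by applying the theorem to suitable processes (Appendix C).

**Corollary 3.** *The successor distance with actions is a quasimetric on $\mathcal S\times\mathcal A$.*

**Corollary 4.** *For an uncontrolled Markov chain, $\log\bigl(p_\gamma(g\mid g)/p_\gamma(g\mid s)\bigr)$ is a quasimetric.*

## 4 Conclusion

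The triangle inequality for the successor distance follows from a one-step comparison. The proof also produces a witness: one explicit stationary policy that works for every starting state. The two policies being merged need not be optimal, and if both are deterministic then so is the result.

**Limitations.** Like the original theorem, our result concerns discrete states and $\gamma<1$. It also relies on the freedom to choose actions separately at each state. For policy classes without that freedom, the triangle inequality can fail (Appendix D).

## A Proof of Lemma 1

We first record two facts that hold for every policy $\pi$ and goal $g$. The function $F^\pi_g$ is nonnegative, and it is bounded because $p^\pi_\gamma(g\mid g)\ge1-\gamma$. Away from $g$, the $k=0$ term of (1) vanishes, and $\gamma P_\pi$ factors out of the remaining terms. Hence

$$
F^\pi_g(g)=1,\qquad F^\pi_g(x)=\gamma\,(P_\pi F^\pi_g)(x)\quad\text{for }x\ne g.\tag{5}
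$$

So the finite number $M=\sup_x F^\pi_g(x)$ satisfies $M\le\max\{1,\gamma M\}$, which forces $M\le 1$. Substituting this into (5) gives

$$
F^\pi_g(x)\le\gamma\quad\text{for }x\ne g.\tag{6}
$$

*Proof of Lemma 1.* Let $u,v,\sigma$ be as in (3) and (4), and put $h=\max\{u,v\}$. It suffices to show that the bounded function $D=h-F^\sigma_g$ is nowhere positive.

At the goal, $u(g)\le1=v(g)=F^\sigma_g(g)$, so $D(g)=0$. At a state $x\ne g$ there are two cases.

- If $u(x)>v(x)$, then $\sigma$ agrees with $\alpha$ at $x$. Also $x\ne w$, since $u(w)=v(w)$. As $u$ is a constant multiple of $F^\alpha_w$, (5) gives $h(x)=u(x)=\gamma(P_\sigma u)(x)$.
- Otherwise $\sigma$ agrees with $\beta$ at $x$, and (5) gives $h(x)=v(x)=\gamma(P_\sigma v)(x)$.

In both cases $h(x)\le\gamma(P_\sigma h)(x)$. Subtracting (5) for the policy $\sigma$, we get

$$
D(x)\le\gamma(P_\sigma D)(x)\le\gamma\sup D.
$$

Therefore $\sup D\le\max\{0,\gamma\sup D\}$, which forces $\sup D\le0$. ∎

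## B Proof of Theorem 2

*Proof.* We use the expression (2) for $d_{\rm SD}$.

**Positivity and identity.** By (5), $d_{\rm SD}(g,g)=0$. By (6), $d_{\rm SD}(s,g)\ge\log(1/\gamma)>0$ whenever $s\ne g$.

**Triangle inequality.** Lemma 1 holds for every pair $\alpha,\beta\in\Pi$, and all its terms lie in $[0,1]$. Hence

$$
\sup_{\pi}F^\pi_g(s)\ \ge\ \Bigl(\sup_\alpha F^\alpha_w(s)\Bigr)\Bigl(\sup_\beta F^\beta_g(w)\Bigr).
$$

Applying $-\log$, with $-\log0=+\infty$, gives $d_{\rm SD}(s,g)\le d_{\rm SD}(s,w)+d_{\rm SD}(w,g)$. ∎

## C Proofs of Corollaries 3 and 4

The successor distance with actions is Definition 2 applied to pairs $x,y\in\mathcal S\times\mathcal A$, with occupancies

$$
p^\pi_\gamma(y\mid x)=(1-\gamma)\sum_{k=0}^\infty\gamma^k\,\mathbb P^\pi\bigl((s_k,a_k)=y\bigm|(s_0,a_0)=x\bigr).
$$

Here the first action is prescribed, and later actions are drawn from $\pi$.

*Proof of Corollary 3.* Split each time step in two. That is, form a process on $\mathcal S\sqcup(\mathcal S\times\mathcal A)$ with actions $\mathcal A$ and discount $\sqrt\gamma$. From $s$, action $a$ leads to $(s,a)$. From $(s,a)$, every action leads to a state drawn from $P(\cdot\mid s,a)$.

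A stationary policy affects this process only through its restriction $\pi$ to $\mathcal S$, and every $\pi\in\Pi$ arises in this way. Started at a pair $x$, the process is at a pair exactly at the even times $2k$, and that pair is distributed as $(s_k,a_k)$. Its occupancy of a pair $y$ is therefore

$$
\frac{1-\sqrt\gamma}{1-\gamma}\;p^\pi_\gamma(y\mid x).
$$

The constant cancels in Definition 2. So the distance with actions is the successor distance of the new process, restricted to pairs, and Theorem 2 applies. ∎

*Proof of Corollary 4.* Apply Theorem 2 to a process with a single action. ∎

## D Worked Example

This example illustrates the rule (4) and is not part of the proof. There are five states $s,c,w,g,z$ and two actions.

- At $s$, action 1 moves to $c$ and action 2 stays at $s$.
- At $c$, action 1 moves to $w$ and action 2 moves to $g$ or $z$ with equal probability.
- At $w$, both actions move to $c$. The states $g$ and $z$ are absorbing.

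Let $\alpha$ always take action 1, and let $\beta$ always take action 2. Neither policy reaches $g$ from $s$. Running $\alpha$ until $w$ and then $\beta$ can reach $g$, but it visits $c$ twice and acts differently on the two visits. Equations (3)–(5) give the following values.

| | $s$ | $c$ | $w$ | $g$ | $z$ |
|---|---|---|---|---|---|
| $u$ | $\gamma^4/2$ | $\gamma^3/2$ | $\gamma^2/2$ | $0$ | $0$ |
| $v$ | $0$ | $\gamma/2$ | $\gamma^2/2$ | $1$ | $0$ |
| action of $\sigma$ | 1 | 2 | 2 | 2 | 2 |
| $F^\sigma_g$ | $\gamma^2/2$ | $\gamma/2$ | $\gamma^2/2$ | $1$ | $0$ |

The merged policy skips the loop through $w$ and achieves $F^\sigma_g(s)=\gamma^2/2\ge u(s)$, as Lemma 1 requires. If only $\alpha$ and $\beta$ were allowed in Definition 2, the distances from $s$ to $w$ and from $w$ to $g$ would be finite, while the distance from $s$ to $g$ would be infinite.
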